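\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hw}{\hat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Average Stability on Every Sample is Equivalent to Preconditioning. Implications to High-dimensional Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonen and Shalev-Shwartz used preconditioning to prove that empirical risk minimization (ERM) over a $d$-dimensional linear model has average stability $O(d/n)$ on every sample of size $n$. We prove a converse. For least squares over any bounded symmetric convex class, the worst-case average stability equals $\min_k(k/n+v_k)$ up to logarithmic factors in $n$. Here $v_k$ is the accuracy to which every set of instances can be preconditioned using $k$ of its own members. The factors do not depend on the dimension, which may be infinite. We also determine the worst-case stability up to an absolute constant, in terms of how well the class approximates the identity matrix. Among the consequences are: a) A class with stability $\epsilon$ is uniformly $\tilde O(\epsilon)$-close to a model of dimension $\tilde O(\epsilon n)$. b) Exchanging the instances with the predictors changes the worst-case stability by at most a constant factor. c) We obtain the exact rates for all pairs of dual norms, all bounded kernels, and two-layer ReLU networks.
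\end{abstract}

\section{Introduction}\label{sec:intro}
The average stability of a learning algorithm \cite{KR,BE} measures how much its loss on a training example grows when that example is withheld. For ERM it is the gap between the leave-one-out error and the loss of the best predictor in hindsight, and its expectation bounds the excess risk.

Gonen and Shalev-Shwartz \cite{GS} observed that this quantity does not depend on the coordinate system. By passing to the best coordinates, they bounded it by $O(d/n)$ for generalized linear models in dimension $d$. Their bound requires no regularization, and it holds for \emph{every} sample, whether or not the sample was drawn at random.

It is natural to ask whether anything other than preconditioning can produce such a guarantee. For i.i.d.\ samples the dimension can be replaced by much smaller quantities, such as a norm or a Rademacher complexity. One might therefore expect some classes to be stable on every sample although they are far from any low-dimensional model. We show that this does not happen:
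\begin{center}
ERM is average-stable on every sample if and only if every set of instances\\
can be approximately preconditioned by a few of its own members.
\end{center}
The equivalence preserves the rate up to logarithmic factors in $n$. The difficult direction starts from a bound on an \emph{average} over the sample and must produce one short list of instances that controls the prediction at \emph{every} instance. Repeated sampling achieves this at a cost logarithmic in the number of instances, which brings back the ambient dimension. We avoid that cost by an argument that repeatedly shrinks the mutual information between a random list and an instance that the list fails to control.

Section~\ref{sec:prelim} describes the setting and gives a formula for the worst-case stability. Section~\ref{sec:main} contains the main theorem and its proof. In Section~\ref{sec:impl} we derive the consequences, and in Section~\ref{sec:related} we compare with earlier work.

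\section{Preliminaries}\label{sec:prelim}
\subsection{Setup}
The \emph{domain} $\cW$ and the \emph{instance space} $\cX$ are nonempty subsets of two real vector spaces, paired by a bilinear form $\ip{w}{x}$. We assume the following.

\medskip
\noindent\textbf{(A1)} $|\ip{w}{x}|\le1$ for all $w\in\cW$ and $x\in\cX$.\\
\textbf{(A2)} $\cW$ is convex and symmetric. For all $x_1,\dots,x_n\in\cX$, the set of prediction vectors $\{(\ip{w}{x_j})_{j\le n}:w\in\cW\}$ is closed.

\begin{example}[Dual norms]\label{ex:dual}
$\cX$ is the unit ball of a norm on $\reals^d$ and $\cW$ is the unit ball of the dual norm. This is the main example of \cite{GS}.
\end{example}

\begin{example}[Function classes]
$\cW$ is a symmetric, convex and pointwise closed class of functions into $[-1,1]$, and $\cX$ is the set of point evaluations.
\end{example}

Each label $y$ determines a differentiable loss $\phi_y$ on $[-1,1]$ that is $\rho$-Lipschitz and $\alpha$-strongly convex. Since $2\alpha\le\phi_y'(1)-\phi_y'(-1)\le2\rho$, we have $\alpha\le\rho$. The square loss $\phi_y(z)=\frac12(z-y)^2$, with $y\in[-1,1]$, has $\rho=2$ and $\alpha=1$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

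\subsection{Stability}
Given $S=((x_i,y_i))_{i=1}^n$, write $\ell_i(w)=\phi_{y_i}(\ip{w}{x_i})$. Let $\hw$ minimize $\sum_j\ell_j$ over $\cW$, and let $\hw_i$ minimize $\sum_{j\ne i}\ell_j$. The \emph{average stability} of ERM is
\[
\Delta(S)=\frac1n\sum_{i=1}^n\big(\ell_i(\hw_i)-\ell_i(\hw)\big).
\]
The two minimality properties imply that every summand is nonnegative. We denote by $\Delta_n=\Delta_n(\cX,\cW)$ the supremum of $\Delta(S)$ over all samples of size $n$, for the square loss. All our bounds hold for every rule of breaking ties.

\subsubsection{Stability and the Identity Matrix}
For $w_1,\dots,w_n\in\cW$ and $x_1,\dots,x_n\in\cX$, let $G$ be the matrix with entries $G_{ij}=\ip{w_i}{x_j}$. Optimizing over all such matrices, define
\begin{equation}\label{eq:psi}
V(n)=\sup_G\big(2\,\tr\,G-\|G\|_F^2\big)=n-\inf_G\|G-\Id\|_F^2,\qquad \Psi_n=\frac{V(n)}n,
\end{equation}
and set $V(0)=0$. The first objective is the sum of the \emph{row values}
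\[
r_i=2G_{ii}-\sum_jG_{ij}^2 .
\]
Once the instances are fixed, $r_i$ depends only on $w_i$. Since $0\in\cW$, we may always assume that $r_i\ge0$.

\begin{lemma}\label{lem:V}
If $N\le n$ then $V(N)\le2V(n)$. For every $N$, $V(N)\le(2+N/n)V(n)$.
\end{lemma}
\begin{proof}
Let $1\le N\le n$ and $R=\lceil n/N\rceil$, and take $N$ pairs $(w_i,x_i)$ with nonnegative row values $r_i$. Form a list of length $n$ in which each pair $(w_i/R,x_i)$ appears either $\lfloor n/N\rfloor$ or $R$ times. Each copy of pair $i$ has row value at least $r_i/R$, and there are at least $R/2$ copies. This proves the first claim. Discarding the off-diagonal blocks of $G$ shows that $V$ is subadditive. The second claim follows by dividing $N$ by $n$ with remainder.
\end{proof}

\begin{theorem}\label{thm:formula}
Every sample of size $n\ge2$ satisfies $\Delta(S)\le\frac{4\rho^2}{3\alpha}\Psi_n$. For the square loss,
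\[
\tfrac1{15}\,\Psi_n\le\Delta_n\le\tfrac{16}3\,\Psi_n .
\]
\end{theorem}
\begin{proof}
Let $u_i=\hw_i-\hw\in2\cW$. The first-order optimality conditions give
\[
\sum_j\phi_{y_j}'(\ip{\hw}{x_j})\ip{u_i}{x_j}\ge0,\qquad
\sum_{j\ne i}\phi_{y_j}'(\ip{\hw_i}{x_j})\ip{u_i}{x_j}\le0 .
\]
Add the term $j=i$ to both sides of the second inequality and subtract the first. Strong convexity and Lipschitzness yield $\alpha\sum_j\ip{u_i}{x_j}^2\le\rho|\ip{u_i}{x_i}|$. Put $w_i=\pm\frac{\alpha}{2\rho}u_i\in\cW$, with the sign that makes $G_{ii}\ge0$. Then $\sum_jG_{ij}^2\le G_{ii}/2$, so $r_i\ge\frac32G_{ii}$ and
\[
\ell_i(\hw_i)-\ell_i(\hw)\le\rho|\ip{u_i}{x_i}|=\frac{2\rho^2}{\alpha}G_{ii}\le\frac{4\rho^2}{3\alpha}r_i .
\]
Averaging over $i$ proves the upper bounds.

For the lower bound, let $m=\lfloor n/2\rfloor$ and take any $m$ pairs $(w_i,x_i)$. Let $S$ contain $(x_i,1)$ and $(x_i,-1)$ for each $i$, together with $(x_1,0)$ if $n$ is odd. The total loss is $m+Q(w)/2$, where $Q(w)=\sum_jn_j\ip{w}{x_j}^2$ and $n_j\in\{2,3\}$. Hence $\hw$ predicts $0$ on the whole sample.

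Withhold an example $(x_i,y)$ with $y=\pm1$. On this example, the loss of $w$ exceeds that of $\hw$ by $g(w)=\frac12\ip{w}{x_i}^2-y\ip{w}{x_i}$. The new minimizer $w'$ maximizes $g-Q/2$. Comparing it with $-yw_i/3$, we get
\[
g(w')\ge g(w')-\frac{Q(w')}2\ge\frac{G_{ii}}3-\frac16\sum_jG_{ij}^2=\frac{r_i}6 .
\]
Thus $n\Delta_n\ge V(m)/3$. Lemma~\ref{lem:V} gives $V(n)\le5V(m)$, which completes the proof.
\end{proof}

We record a simple way of bounding $\Psi_n$. Suppose that $G=M+E$ with $\mathrm{rank}\,M\le k$, and let $\Pi$ be the orthogonal projection onto the column space of $M$. Then $G=\Pi G+(\Id-\Pi)E$ and $\tr(\Pi G)\le\sqrt k\,\|G\|_F$. Therefore
\begin{equation}\label{eq:rank}
2\,\tr\,G-\|G\|_F^2\le k+2\,\tr\big((\Id-\Pi)E\big).
\end{equation}
In dimension $d$ we may take $E=0$. This gives $\Psi_n\le d/n$, and Theorem~\ref{thm:formula} recovers the rate of \cite{GS}.

\section{From Stability to Preconditioning}\label{sec:main}
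For a list of instances $T=(T_1,\dots,T_k)$, in which repetitions are allowed, write
\[
\|w\|_T^2=\sum_{t=1}^k\ip{w}{T_t}^2 .
\]
We call $T\in A^k$ an \emph{$\epsilon$-spanner} of a set $A\subseteq\cX$ if
\begin{equation}\label{eq:spanner}
|\ip{w}{x}|\le\max\{\epsilon,\|w\|_T\}\qquad\text{for all }w\in\cW,\ x\in A .
\end{equation}
Let $v_k$ be the infimum of those $\epsilon$ for which every nonempty finite $A\subseteq\cX$ has an $\epsilon$-spanner of length $k$. The sequence $v_k$ is nonincreasing, and $v_0=\sup|\ip{w}{x}|\le1$.

To interpret the definition, suppose that $\cW\subseteq\reals^d$ has nonempty interior and let $P=\sum_tT_tT_t^\top$. With $\epsilon=0$, condition \eqref{eq:spanner} says that $xx^\top\preceq P$ for all $x\in A$. In other words, the preconditioner $P^{-1/2}$ maps $A$ into the Euclidean unit ball. Such lists are the volumetric spanners of \cite{HK}, and they exist with $k=O(d)$. Taking $\epsilon>0$ lets the preconditioner ignore predictions smaller than $\epsilon$.

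\begin{theorem}\label{thm:main}
\textup{(a)} For all $n\ge1$ and $k\ge0$,
\[
\Psi_n\le2v_k+\frac{8k(1+\ln n)}n .
\]
\textup{(b)} For all $1000\le k\le n$,
\[
\Psi_n\ge\frac1{30\ln k}\,\min\Big\{v_k,\ \frac{k}{100\,n\ln k}\Big\}.
\]
\end{theorem}

Part (b) is the main point. We first prove part (a), which is a counting argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take any $n$ pairs $(w_i,x_i)$, and multiply each $w_i$ by the number in $[0,1]$ that maximizes its row value. After this step $\sum_jG_{ij}^2\le G_{ii}$ for every $i$.

Fix $\tau>\epsilon>v_k$, and suppose that $J=\{i:G_{ii}\ge\tau\}$ is nonempty. For $i\in J$ let $u_i=(\tau/G_{ii})w_i$, so that $\ip{u_i}{x_i}=\tau$ and $\sum_j\ip{u_i}{x_j}^2\le\tau$. By Markov's inequality, the set
\[
J'=\Big\{j\in J:\ \sum_{i\in J}\ip{u_i}{x_j}^2\le2\tau\Big\}
\]
has at least $|J|/2$ elements. Let $T$ be an $\epsilon$-spanner of $\{x_j:j\in J'\}$ of length $k$. Since $\tau>\epsilon$, we have $\|u_i\|_T\ge\tau$ for all $i\in J'$. Hence
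\[
|J'|\tau^2\le\sum_{i\in J}\|u_i\|_T^2\le2\tau k,
\]
and so $|J|\le4k/\tau$. Integrating over $\tau$,
\[
\frac{\tr\,G}n\le\epsilon+\int_0^1\min\Big\{1,\frac{4k}{n\tau}\Big\}\,d\tau\le\epsilon+\frac{4k(1+\ln n)}n .
\]
The claim follows because the row values sum to at most $2\,\tr\,G$.
\end{proof}

We turn to part (b). We may assume that $v_k>0$. Fix $0<\epsilon<v_k$ and a finite set $A$ that has no $\epsilon$-spanner of length $k$. Set
\begin{equation}\label{eq:param}
p=\frac1{100\ln k},\qquad\theta=\min\Big\{\epsilon,\frac{pk}n\Big\},\qquad\delta=\frac{6\Psi_n}\theta .
\end{equation}
Since $k\ge1000$, we have $1/k\le p\le1/690$. Our goal is to show that $\delta\ge1/(5\ln k)$.

Let $\cF$ consist of those functions $\ip{w}{\cdot}/\epsilon$ on $A$, with $w\in\cW$, that take values in $[-1,1]$. This class is convex and symmetric. For each $T\in A^k$, some $w\in\cW$ violates \eqref{eq:spanner}. Scale it down until its largest absolute prediction on $A$ is $\epsilon$, and change its sign if needed. We obtain $f_T\in\cF$ and $x_T\in A$ with
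\begin{equation}\label{eq:witness}
f_T(x_T)=1,\qquad\sum_{t=1}^kf_T(T_t)^2\le1 .
\end{equation}
Consider the map that sends a distribution $\nu$ on $A$ to the law of $x_T$ under $T\sim\nu^k$. It is a continuous self-map of a simplex, so by Brouwer's theorem it has a fixed point. From now on $\nu$ denotes this fixed point.

We also use a blank symbol $\bot$, at which every predictor is defined to be zero. Let $\nu_p$ be the distribution that draws from $\nu$ with probability $p$ and returns $\bot$ otherwise. For a list $Z$ and $h\in\cF$, write $\|h\|_Z^2=\sum_th(Z_t)^2$. The next lemma is the only place where $\Psi_n$ enters. It says that a random list controls the prediction at an \emph{independent} instance.

\begin{lemma}\label{lem:test}
Let $x\sim\nu$ and $Z\sim\nu_p^k$ be independent. Let $h$ be a random element of $\cF$ that takes finitely many values and may depend on both. Then
\[
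\bE\,h(x)\le\bE\|h\|_Z^2+\delta .
\]
\end{lemma}
\begin{proof}
Let $R=\lfloor n/(p(k+1))\rfloor$. As $p(k+1)\le n$, we have $n/2\le Rp(k+1)\le n$. Define
\[
\psi(x,Z)=\sup_{w\in\cW}\big(2\ip{w}{x}-R\ip{w}{x}^2-R\|w\|_Z^2\big),
\]
and note that $\psi(\bot,Z)=0$. Draw $Z_0,\dots,Z_k$ independently from $\nu_p$, and let $N$ be the number of non-blank draws. Listing each of these $R$ times and optimizing every row separately shows that
\[
R\sum_{t=0}^k\psi\big(Z_t,(Z_s)_{s\ne t}\big)\le V(RN)\le\Big(2+\frac{RN}n\Big)n\Psi_n ,
\]
where the last step is Lemma~\ref{lem:V}. Taking expectations gives $Rp(k+1)\,\bE\psi(x,Z)\le3n\Psi_n$. Hence $\bE\psi(x,Z)\le6\Psi_n$.

Since $\theta\le\epsilon$, both functions $\pm\theta h$ are realized on $A$ by elements of $\cW$. Using $R\theta\le1$ and $|h|\le1$,
\[
\psi(x,Z)\ge2\theta|h(x)|-R\theta^2h(x)^2-R\theta^2\|h\|_Z^2\ge\theta\big(|h(x)|-\|h\|_Z^2\big).
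\]
Take expectations and divide by $\theta$.
\end{proof}

Lemma~\ref{lem:test} does not apply directly to \eqref{eq:witness}, because $x_T$ depends on $T$. We remove this dependence in stages. A \emph{coupling} is a pair $(x,T)$ of random variables with $x\sim\nu$ and $T\sim\nu^k$. Its \emph{value} is $\bE f_T(x)$, and its \emph{information} is the mutual information $I(x;T)$, measured in nats. By the choice of $\nu$, the pair $(x_T,T)$ is a coupling of value $1$.

\begin{lemma}\label{lem:step}
Let $(x,T)$ be a coupling with value $\mu$ and information $\cI$. Then:
\begin{enumerate}
\item[\textup{(i)}] $\mu\le2p+7p\,\cI+\delta$.
\item[\textup{(ii)}] There is a coupling with value at least $\mu-6p-2\delta$ and information at most $\min\{k^2,\ \cI/4+2/k\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a list that is independent of $x$.}
Let $Q_t$ be the conditional law of $T_t$ given $(x,T_{<t})$, and let
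\[
B_t=\{a\in A:\ Q_t(a)<\nu(a)/2\}.
\]
Given $(x,T)$, draw $Z_1,\dots,Z_k$ independently, each according to three exclusive alternatives.
\begin{itemize}
\item With probability $p\,\nu(B_t)$, draw $Z_t$ from $\nu(\cdot\mid B_t)$. We then call $t$ \emph{fresh}.
\item With probability $p\,\frac{\nu(T_t)}{Q_t(T_t)}\mathbf 1[T_t\notin B_t]$, which is at most $2p$, set $Z_t=T_t$.
\item Otherwise set $Z_t=\bot$.
\end{itemize}
This is well defined because $3p\le1$. The rule for $Z_t$ uses only $(x,T_{\le t})$. Consequently, given $(x,T_{<t},Z_{<t})$, the law of $T_t$ is still $Q_t$. Under the same conditioning, $Z_t$ equals any given $a\in A$ with probability $p\nu(a)$. This happens through the first alternative if $a\in B_t$, and through the second if $a\notin B_t$. It follows that $Z\sim\nu_p^k$ and that $Z$ is independent of $x$.

\emph{Step 2: few indices are fresh.}
The function $g(z)=z\ln z-z+1$ is nonnegative, and it exceeds $1/7$ on $[0,1/2]$. Hence
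\[
\KL(Q_t\|\nu)=\sum_{a:\,\nu(a)>0}\nu(a)\,g\Big(\frac{Q_t(a)}{\nu(a)}\Big)\ge\frac{\nu(B_t)}7 .
\]
Since $T\sim\nu^k$, the chain rule gives $\cI=\sum_t\bE\,\KL(Q_t\|\nu)$. The expected number $m$ of fresh indices therefore satisfies
\begin{equation}\label{eq:fresh}
m\le7p\,\cI .
\end{equation}
Given $(x,T)$, the second alternative has probability at most $2p$ for each $t$. So \eqref{eq:witness} implies
\begin{equation}\label{eq:old}
\bE\sum_{t\text{ not fresh}}f_T(Z_t)^2\le2p .
\end{equation}
Together, these bounds give $\bE\|f_T\|_Z^2\le2p+7p\,\cI$. Lemma~\ref{lem:test} with $h=f_T$ proves (i).

\emph{Step 3: a short description of $f_T$ on the fresh indices.}
Partition $[-1,1]$ into $k$ intervals of length $2/k$. If $t$ is fresh, let $\kappa_t$ be the interval that contains $f_T(Z_t)$. Otherwise let $\kappa_t=*$. The entropy of $\kappa=(\kappa_1,\dots,\kappa_k)$ satisfies $H(\kappa)\le k\ln(k+1)\le k^2$.

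The entropy is also at most the cross-entropy with respect to any fixed distribution. We use the product distribution that, in each coordinate, gives mass $k^{-3}$ to every interval and mass $1-k^{-2}$ to $*$. By \eqref{eq:fresh} and \eqref{eq:param},
\[
H(\kappa)\le3m\ln k-k\ln(1-k^{-2})\le\frac{21}{100}\,\cI+\frac2k .
\]

\emph{Step 4: resampling $T$.}
Draw $T'$ from the conditional law of $T$ given $(Z,\kappa)$, conditionally independently of $(x,T)$. Then $(T',Z,\kappa)$ has the same law as $(T,Z,\kappa)$. In particular, $(x,T')$ is a coupling. By data processing and the independence of $x$ and $Z$,
\[
I(x;T')\le I(x;Z,\kappa)=I(x;\kappa\mid Z)\le H(\kappa).
\]
This is the required bound on the information.

To bound the value, let $h=(f_T-f_{T'})/2\in\cF$. If $\kappa_t\ne*$, then almost surely both $f_T(Z_t)$ and $f_{T'}(Z_t)$ lie in $\kappa_t$, so $|h(Z_t)|\le1/k$. For the other indices we use $h^2\le(f_T^2+f_{T'}^2)/2$. The set of these indices is determined by $\kappa$, so \eqref{eq:old} holds for $f_{T'}$ as well. Hence $\bE\|h\|_Z^2\le1/k+2p\le3p$, and Lemma~\ref{lem:test} gives
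\[
\mu-\bE f_{T'}(x)=2\,\bE\,h(x)\le6p+2\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Start from the coupling $(x_T,T)$ and apply Lemma~\ref{lem:step}(ii) a total of $L=1+\lceil\log_2k\rceil\le2\ln k$ times. After the first application the information is at most $k^2$. After the last it is at most $k^24^{-(L-1)}+\frac{8}{3k}\le2$. Lemma~\ref{lem:step}(i), applied to the final coupling, yields
\[
1-L(6p+2\delta)\le16p+\delta .
\]
We have $6pL+16p\le0.15$ and $2L+1\le4.15\ln k$. Therefore $\delta\ge1/(5\ln k)$, that is, $\Psi_n\ge\theta/(30\ln k)$. Letting $\epsilon$ increase to $v_k$ completes the proof.
\end{proof}

Optimizing over $k$ gives the equivalence stated in the introduction.

\begin{corollary}\label{cor:main}
Let $U_n=\min_{k\ge0}(k/n+v_k)$. For every $n\ge2$,
\[
\frac{c\,U_n}{\ln^2n}\le\Delta_n\le C\,U_n\ln n .
\]
\end{corollary}
\begin{proof}
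By Theorem~\ref{thm:formula} we may replace $\Delta_n$ by $\Psi_n$. The upper bound then follows from Theorem~\ref{thm:main}(a). For the lower bound, let $k$ be the largest integer with $v_k\ge k/n$. Then $0\le k\le n$ and $U_n\le2(k+1)/n$.

If $k\ge1000$, Theorem~\ref{thm:main}(b) gives $\Psi_n\ge k/(3000\,n\ln^2k)$, which suffices. If $k<1000$, then $U_n\le\min\{v_0,2000/n\}$. In this case, repeating one suitably scaled pair $n$ times shows that $\Psi_n\ge\min\{v_0,1/n\}$.
\end{proof}

\begin{remark}
We do not know whether the logarithmic factors are necessary. None appear in Theorem~\ref{thm:formula} or in the rates of Sections~\ref{sec:duality}--\ref{sec:relu}. Our lower bounds concern the worst sample, and the expected stability on i.i.d.\ data can be much smaller.
\end{remark}

\section{Some Implications}\label{sec:impl}
\subsection{Stable Classes are Nearly Low-dimensional}
Let $a_k$ be the uniform error of the best $k$-dimensional approximation of the model:
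\[
a_k=\inf\Big\{\sup_{w\in\cW,\,x\in\cX}\big|\ip{w}{x}-\omega(w)^\top\xi(x)\big|\ :\ \omega:\cW\to\reals^k,\ \xi:\cX\to\reals^k\Big\}.
\]

\begin{corollary}\label{cor:rank}
For every $n\ge2$,
\[
\frac{c}{\ln^2n}\,\min_k\Big(\frac kn+a_k\Big)\le\Delta_n\le C\min_k\Big(\frac kn+(1+\sqrt k)\,a_k\Big).
\]
In particular, some $k\le Cn\Delta_n\ln^2n$ satisfies $a_k\le C\Delta_n\ln^2n$.
\end{corollary}
\begin{proof}
If all entries of $E$ are at most $a$ in absolute value, then $|\tr\,E|\le na$ and $|\tr(\Pi E)|\le\sqrt k\,na$. The upper bound thus follows from \eqref{eq:rank}.

For the lower bound it suffices to prove that $a_k\le v_k$. Let $\epsilon>v_k$, and let $T$ be an $\epsilon$-spanner of length $k$ of a finite set $A$. For each $x\in A$,
\[
\max_{w\in\cW}\ \min_{\|\xi\|_2\le1}\Big\langle w,\,x-\sum_t\xi_tT_t\Big\rangle=\max_{w\in\cW}\big(\ip{w}{x}-\|w\|_T\big)\le\epsilon .
\]
Apply the minimax theorem to the compact convex set of prediction vectors on $(x,T)$, and use the symmetry of $\cW$. We obtain $\xi(x)$ such that $M_A(w,x)=\sum_t\xi_t(x)\ip{w}{T_t}$ is within $\epsilon$ of $\ip{w}{x}$ for all $w\in\cW$. Set $M_A(w,x)=0$ for $x\notin A$.

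The functions $M_A$ are bounded by $1+\epsilon$. By Tychonoff's theorem, they have a pointwise cluster point $M$ as $A$ increases through the finite subsets of $\cX$. All minors of $M$ of order $k+1$ vanish, so $M$ has rank at most $k$. Moreover, $M$ is within $\epsilon$ of $\ip{w}{x}$ everywhere.
\end{proof}

This characterizes fast rates: $n\Delta_n$ is polylogarithmic in $n$ if and only if $\min\{k:a_k\le\epsilon\}$ is polylogarithmic in $1/\epsilon$. To see this, use the upper bound with $\epsilon=1/n$ and the lower bound with $n\approx\epsilon^{-2}$.

For slower rates, approximate dimension alone does not guarantee stability, which is why Theorem~\ref{thm:main} uses spanners. For example, let $\cX$ be the standard basis of $\reals^n$ and let $\cW$ be the $\ell_1$ ball. Then $\Psi_n=1$, although a random projection gives $a_k=O(\sqrt{\ln n/k})$.

If we ask only that the stability tend to zero, the criterion is compactness.

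\begin{corollary}\label{cor:compact}
The following are equivalent: \textup{(i)} $\Delta_n\to0$; \textup{(ii)} $\cW$ is totally bounded for the seminorm $\sup_{x\in\cX}|\ip{w}{x}|$; \textup{(iii)} $v_k\to0$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(a) shows that (iii) implies (i).

Assume (ii) and fix $\epsilon>0$. Using a finite $\epsilon/3$-net of $\cW$, partition $\cX$ into finitely many cells, say $N$, on each of which every predictor varies by at most $\epsilon$. Given $A$, choose one of its points from each cell that it meets, and let $T$ list each chosen point four times. Then $|\ip{w}{x}|\le\epsilon+\|w\|_T/2$ on $A$. Hence $v_{4N}\le2\epsilon$, and (iii) holds.

Finally, suppose that (ii) fails. For some $\gamma>0$, the set $\cW$ then contains infinitely many predictors at pairwise distances greater than $2\gamma$. Fix $0<\eta<\gamma$. On any finite set of instances, two of these predictors agree to within $2\eta$. Taking half their difference, we can construct inductively pairs $(u_i,x_i)\in\cW\times\cX$ with $\ip{u_i}{x_i}\ge\gamma$ and $|\ip{u_i}{x_j}|\le\eta$ for $j<i$. By Ramsey's theorem, after passing to a subsequence, all the numbers $\ip{u_i}{x_j}$ with $j>i$ lie in one interval of length $\eta$.

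The pairs $((u_{2i-1}-u_{2i})/2,\ x_{2i-1})$ now give a matrix whose diagonal entries are at least $(\gamma-\eta)/2$ and whose other entries are at most $\eta$ in absolute value. Letting $\eta\to0$, we obtain $\Psi_n\ge\gamma/2$ for every $n$. So (i) fails.
\end{proof}

\subsection{Exchanging Instances and Predictors}\label{sec:duality}
The invariance theorem of \cite{GS} reflects the fact that stability depends only on the pairing $\ip{w}{x}$. Formula \eqref{eq:psi} has a further symmetry: it is unchanged when $G$ is transposed. Thus $\Psi_n(\cX,\cW)=\Psi_n(\cW,\cX)$, and Theorem~\ref{thm:formula} gives the following.

\begin{corollary}\label{cor:duality}
If $\cX$ also satisfies \textup{\textbf{(A2)}} with the roles exchanged, then for all $n\ge2$,
\[
\tfrac1{80}\,\Delta_n(\cW,\cX)\le\Delta_n(\cX,\cW)\le80\,\Delta_n(\cW,\cX).
\]
\end{corollary}

The expected stability has no such symmetry. If $\cX$ is the $\ell_\infty$ ball and $\cW$ is the $\ell_1$ ball, it is $O(\sqrt{\ln d/n})$ for every distribution \cite{KST}. After the exchange it can be constant for all $n\le d/2$, as the uniform distribution on a randomly labelled standard basis shows.

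In the worst case the choice of norm plays no role at all, so the bound of \cite{GS} cannot be improved for any norm.

\begin{corollary}
In Example~\ref{ex:dual}, $\Delta_n\asymp\min\{1,d/n\}$ for every norm on $\reals^d$ and every $n\ge2$.
\end{corollary}
\begin{proof}
Auerbach's lemma provides $x_1,\dots,x_d\in\cX$ and $w_1,\dots,w_d\in\cW$ with $G=\Id$. Hence $V(N)=N$ for $N=\min\{d,n\}$, and Lemma~\ref{lem:V} gives $V(n)\ge N/2$. Conversely, $V(n)\le N$ by \eqref{eq:rank}.
\end{proof}

\subsection{Kernel Methods}
When one of the two sets is a Hilbert ball, the rate is given by a classical quantity. For a subset $K$ of a Hilbert space, the \emph{Kolmogorov width} $d_k(K)$ is the infimum of $\sup_{x\in K}\mathrm{dist}(x,U)$ over subspaces $U$ of dimension at most $k$.

\begin{theorem}\label{thm:hilbert}
Let $n\ge2$. If $\cW$ is the unit ball of a Hilbert space and $\cX$ is a subset of that ball, then
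\[
\Delta_n\asymp\min_k\Big(\frac kn+d_k(\cX)\Big).
\]
If instead $\cX$ is the unit ball and $\cW$ is a subset of it, the same holds with $d_k(\cW)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:formula} and the symmetry of $\Psi_n$, it suffices to prove the first claim for $\Psi_n$.

Let $U$ be a subspace of dimension at most $k$ that lies within distance $a$ of every instance. Let $e_j$ be the component of $x_j$ orthogonal to $U$, and take $E_{ij}=\ip{w_i}{e_j}$ in \eqref{eq:rank}. The trace norm of $E$ is at most $(\sum_i\|w_i\|^2)^{1/2}(\sum_j\|e_j\|^2)^{1/2}\le na$. Hence $\Psi_n\le k/n+2d_k(\cX)$.

Conversely, we show that $\min_k(k/n+d_k(\cX))\le6\Psi_n$. If $\Psi_n\ge1/2$, take $k=0$. Otherwise fix $\lambda\in(\Psi_n,1/2]$ and a small $\eta>0$. For $x_1,\dots,x_n\in\cX$, let $B=\lambda\Id+\sum_jx_j\otimes x_j$. Choose the instances so that $\det(B/\lambda)$ is within a factor $1+\eta$ of its supremum, which is finite.

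Put $u_i=B^{-1}x_i$ and $h_i=\ip{u_i}{x_i}$. Then $\sum_j\ip{u_i}{x_j}^2+\lambda\|u_i\|^2=h_i$. So $\min\{1,\sqrt{\lambda/h_i}\}\,u_i$ lies in $\cW$ and has row value at least $\min\{h_i,\lambda\}$. Since $\lambda>\Psi_n$, some index $i$ has $h_i\le\Psi_n$.

Replacing this $x_i$ by any $x\in\cX$ multiplies the determinant by $(1-h_i)(1+\ip{x}{B_i^{-1}x})$, where $B_i=B-x_i\otimes x_i$. For $\eta$ small enough, it follows that
\[
\ip{x}{B^{-1}x}\le\ip{x}{B_i^{-1}x}\le\frac{1+\eta}{1-\Psi_n}-1\le2\lambda\qquad\text{for all }x\in\cX .
\]
Let $U$ be spanned by the eigenvectors of $\sum_jx_j\otimes x_j$ with eigenvalue at least $\lambda$, and let $k=\dim U$. Then $k/2\le\sum_jh_j\le2\lambda n$. Moreover, $\mathrm{dist}(x,U)^2\le2\lambda\ip{x}{B^{-1}x}\le4\lambda^2$ for all $x\in\cX$. Thus $k/n+d_k(\cX)\le6\lambda$, and we let $\lambda$ decrease to $\Psi_n$.
\end{proof}

\subsection{Two-layer Networks}\label{sec:relu}
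Let the instances be the points of the Euclidean unit ball of $\reals^d$. Let $\cW$ be the pointwise closed convex hull of the units $x\mapsto\pm\frac12(u^\top x-b)_+$, where $\|u\|_2=1$ and $|b|\le1$. On i.i.d.\ data this class generalizes at rate $O(n^{-1/2})$ in every dimension \cite{Bach}. Its worst-case stability, however, suffers from the curse of dimensionality.

\begin{corollary}\label{cor:relu}
For this class $\Delta_n=\Theta(n^{-1/(d+1)})$, with constants that depend only on $d$.
\end{corollary}
\begin{proof}
Let $s=n^{-1/(d+1)}$, and partition the ball into $O(s^{-d})$ cells of diameter at most $s$. Suppose that the cell of $x_i$ contains $m$ of the $n$ instances. All predictors are $1$-Lipschitz, so $G_{ii}\le s+(\sum_jG_{ij}^2/m)^{1/2}$, and hence $r_i\le2s+1/m$. Summing over $i$ gives $\Psi_n\le2s+O(s^{-d}/n)=O(s)$.

For the lower bound, let $\beta$ be a smooth radial function that is supported in the unit ball and has $\beta(0)=1$. Fourier inversion in polar coordinates gives
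\[
\beta(x)=\int_{\|u\|_2=1}g(u^\top x)\,du,\qquad g(t)=\frac12\int_\reals|r|^{d-1}\hat\beta(re_1)e^{irt}\,dr .
\]
The functions $g$ and $g'$ are bounded. Two integrations by parts give $g''(t)=O(1/(1+t^2))$. Thus for all $z$ and $u$, the profile $q(t)=s\,g((t-u^\top z)/s)$ has $|q|$, $|q'|$ and $\int|q''|$ bounded in terms of $d$ alone. On $[-1,1]$ we have
\[
q(t)=q(-1)\,\frac{(t+1)_++(1-t)_+}2+q'(-1)\,(t+1)_++\int_{-1}^1q''(b)\,(t-b)_+\,db .
\]
Hence there is $c_d>0$ such that $x\mapsto c_d\,s\,\beta((x-z)/s)$ belongs to $\cW$ for every $z$.

Choose $k=\Theta(s^{-d})$ centers $z$ in the ball, with $k\le n$, at pairwise distances at least $s$. The corresponding predictors give $G=c_d\,s\,\Id$. Form a list of length $n$ that uses each pair at most $R=\lceil n/k\rceil$ times, and scale the diagonal down to $\min\{c_ds,1/R\}$. Every row value is then at least $\min\{c_ds,1/R\}=\Omega(s)$.
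\end{proof}

\section{Related Work}\label{sec:related}
\subsection{Stability of ERM}
The closest work is \cite{GS}, which was motivated by the analysis of regularized exp-concave ERM in \cite{KL}. The upper bound of Theorem~\ref{thm:formula} uses the same strong convexity argument as \cite{BE,GS}, but retains the constraint $\hw_i-\hw\in2\cW$. The lower bounds discussed in \cite{GS} concern the excess risk of particular classes and do not address which classes are stable.

For i.i.d.\ samples, stability is equivalent to learnability \cite{MNPR,SSSS}. Corollary~\ref{cor:compact} shows that stability on every sample is equivalent to a much stronger property. For instance, it fails for linear prediction over the unit ball of an infinite-dimensional Hilbert space.

\subsection{Leave-one-out Bounds for Every Sample}
The quantity $\Delta_n$ is the agnostic transductive error of ERM, in the terminology of \cite{DKY}. Guarantees that hold for every sample are known for a modification of least squares \cite{FW} and for regularized kernel methods \cite{Zhang}. Recent work obtains them for aggregation over level sets \cite{QX}, for exponential weights \cite{HRW}, and for selection among finitely many experts \cite{GQ}. These results analyze other algorithms. We keep the algorithm fixed and determine its error for each class. To our knowledge, neither such a characterization nor a converse to \cite{GS} was previously available.

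\subsection{Sensitivity, Spanners and the Star Number}
The optimal row values are an additive form of the sensitivities used in coreset constructions \cite{LS}. Varadarajan and Xiao \cite{VX} showed that small $L_\infty$ coresets for all subsets imply small total sensitivity. Theorem~\ref{thm:main}(a) is a statement of the same kind, and part (b) goes in the opposite direction.

Exact volumetric spanners of length $O(d)$ are constructed in \cite{HK,BMV}. The determinant exchange in the proof of Theorem~\ref{thm:hilbert} is a regularized version of the argument in \cite{KW,BMV}, and it relies on Euclidean structure. The general-purpose alternative is iterated sampling \cite{Clarkson}, whose number of rounds grows with $\ln|A|$.

For binary classes, Hanneke and Yang \cite{HY} proved that the star number equals the worst-case extended teaching dimension. Theorem~\ref{thm:main} can be viewed as a real-valued counterpart, and $\Psi_n$ is related to the scale-sensitive star number of \cite{FRSX}. In the binary case a minimal teaching set is already a star. That argument does not carry over: after a point is removed from a minimal spanner, the predictor that escapes control need not be large at the removed point.

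Lemma~\ref{lem:step} combines two familiar devices from information theory. One is rejection sampling whose cost is measured by mutual information \cite{HJMR}. The other is the use of a conditionally independent copy \cite{ZY}.

\subsection{Compactness and Approximation}
Johnson \cite{Johnson} proved that the formal identity from $\ell_1$ to $\ell_\infty$ factors through every non-compact operator. The implication from (i) to (ii) in Corollary~\ref{cor:compact} is an elementary form of that fact, and Theorem~\ref{thm:main}(b) may be read as a quantitative version of it. The scaling of bump functions used in Corollary~\ref{cor:relu} appears in \cite{OWSS}.

\end{document}
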